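# The Price of Murphy's Law: Sharp Competitive Ratios for On-line Set Cover with $k$ Commitments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization version of on-line set cover. Up to $m$ elements arrive, $k$ of $n$ sets may be accepted irrevocably, and an element counts only if it is covered on arrival. The best previous competitive ratio is $O(\log n\log(m/k))$.

Let $N=n/k$ and $M=m/k$. We consider randomized algorithms that know $n,m,k$ and face an oblivious adversary. We determine their optimal ratio within an additive $O(1+\log N)$ for all $N,M\ge1$, and within a factor $1+o(1)$ whenever $N,M\to\infty$. If $N,M\ge3$ and neither is below the logarithm of the other, the ratio is
$$\ln\frac{N}{\ln M}\cdot\ln\frac{M}{\ln N}\ \pm\ O(\ln N+\ln M).$$
Disjoint sets are strictly easier: for $n=m$ and $M\to\infty$ they halve the leading constant.

## 1 Introduction

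### 1.1 The Problem

There are $n$ sets $S_1,\dots,S_n$, initially known only by name. At most $m$ elements arrive, and each announces the sets that contain it. After each announcement the algorithm may accept sets, at most $k\le\min(n,m)$ in all. It earns one unit if the current element now lies in an accepted set.

Let opt be the largest number of elements covered by $k$ sets. A randomized algorithm is $c$-competitive if its expected profit is at least $\mathrm{opt}/c$ on every fixed input. We write $R(n,m,k)$ for the infimum of the achievable $c$. Algorithms know $n,m,k$, and we do not restrict their running time.

### 1.2 Related work

Awerbuch, Azar and Fiat [AAF] introduced the problem. They gave an $O(\log n\log m)$-competitive algorithm and a lower bound of the same order for a wide range of parameters, even for disjoint sets. With Leighton [AAFL96] they obtained $O(\log n\log(m/k))$, the best bound we know of.

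Buchbinder, Naor, Ravi and Singh [BNRS12] extended the problem to matroids, with larger polylogarithmic ratios. They also noted that one logarithm of the number of sets in their bound can be replaced by the logarithm of that number divided by the rank. Kesselheim, Molinaro, Patton and Singla [KMPS25] gave an $O(\log n)$ ratio for sets with costs when opt is known. All these results leave a constant factor open, and the earlier bounds for our problem match only in part of the parameter range. The minimization version [AAABN09] is a different problem.

We borrow several ideas:

- Exponentially growing acceptance probabilities come from [AAF, AAFL96, BNRS12], and shrinking random subfamilies from the lower bound of [AAF].
- Chaining $k$ single-choice algorithms follows Streeter and Golovin [SG08].
- Our rule for reassigning accounts is that of the Space-Saving algorithm [MAE05].
- Tuning a learning rate by the algorithm's own performance appears in [ACG02].
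- Treating an unknown scale as a one-way trading problem goes back to [EFKT92].

### 1.3 Our results

Throughout, constants in $O(\cdot)$ are absolute, and
$$N=n/k,\qquad M=m/k,\qquad L=1+\ln N,\qquad Z=\ln(1+M/L).$$
Call a pair $\lambda>0$, $\mu\ge0$ *safe* if
$$W(\delta):=\int_0^\delta\frac{e^{s-\delta}}{\lambda+\mu s}\,ds\le1\quad\text{for all }\delta\ge0,$$
and let $\Psi(\nu,z)=\inf\{\lambda\nu+\mu z:(\lambda,\mu)\text{ safe}\}$.

**Theorem 1.1** *For all $k\le\min(n,m)$:*

- *The algorithm MA of Section 2 is $(\Psi(N,Z)+L+2)$-competitive.*
- *Every randomized algorithm has ratio at least $\Psi(N,Z)-O(L)$.*

**Corollary 1.1** *For all $k\le\min(n,m)$, $R=Z\ln(1+N/Z)\pm O(L+\min(N,Z))$. If $N,M\ge3$, $N\ge\ln M$ and $M\ge\ln N$, then*
$$R=\ln\frac N{\ln M}\cdot\ln\frac M{\ln N}\pm O(\ln N+\ln M).$$

Thus, when $N$ and $M$ are large and polynomially related, the ratio is $\ln N\ln M$ with leading constant exactly 1. The second-order terms $-\ln N\ln\ln N$ and $-\ln M\ln\ln M$ are also exact.

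The error in Theorem 1.1 can be as large as the main term when there are exponentially many sets. A second formula covers that case. For a random variable $T\in[0,M]$, let $K(t)$ be the largest $x\le t$ with
$$\int_{t-x}^t\ln\frac1{\Pr[T\le u]}\,du\le L,$$
and put $\Phi(L,M)=\sup_T E\,K(T)$.

**Theorem 1.2** *If $M\to\infty$ and $\ln M=o(\ln N)$, then $R=(1+o(1))\Phi(L,M)$.*

Together the two theorems give $R$ within a factor $1+o(1)$ whenever $N,M\to\infty$. If $M\le L^2$, Theorem 1.2 applies. Otherwise $Z\ge\ln L$, and Lemma 2.2 below gives $\Psi(N,Z)/L\to\infty$.

Our general lower bound uses overlapping sets, and this is necessary.

**Theorem 1.3** *If the sets are promised to be disjoint, $n\le m$ and $M\ge3$, then the optimal ratio is*
$$\ln N\ln M-\tfrac12\ln^2N\pm O(\ln M\ln\ln M).$$

Section 2 contains the algorithms and Section 3 the lower bounds.

## 2 Algorithms and their analysis

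### 2.1 Basic definitions

We work with a deterministic *staking game* on the same inputs. A strategy keeps a nondecreasing stake $p_i\ge0$ on each set. When an element arrives, it may raise stakes, and it then receives the sum of the stakes on the sets containing the element. We use the following terms:

- The *income* is the total received so far.
- The *cost* is $\sum_ip_i$.
- A strategy is *solvent* if its income is at least $\mathrm{opt}/k$ after every prefix of every input.

Our strategies ignore elements that lie in no set.

**Lemma 2.1** *A solvent strategy whose cost never exceeds $B$ yields a $(B+1)$-competitive algorithm.*

*Proof:* A *picker* draws $U$ uniformly from $[0,B)$ and runs the strategy. It lays the stake increments end to end on this interval, and accepts the set whose increment contains $U$. At any time it holds $S_i$ with probability $p_i/B$, and it holds at most one set. Its expected profit is therefore the income divided by $B$.

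Run $k$ independent pickers in a chain. Picker $j$ sees an element only if pickers $1,\dots,j-1$ have failed to cover it. Let ALG be the total profit. Given the choices of the earlier pickers, the input of picker $j$ is fixed. It includes every element that the whole chain misses, so its optimum is at least $\mathrm{opt}-\mathrm{ALG}$. Hence picker $j$ earns at least $(\mathrm{opt}-E\,\mathrm{ALG})/(kB)$ in expectation. Summing over $j$ gives $(B+1)E\,\mathrm{ALG}\ge\mathrm{opt}$. ■

### 2.2 Safe pairs

Write $\varphi(r)=\inf\{\lambda/r+\mu:(\lambda,\mu)\text{ safe}\}$, so that $\Psi(\nu,z)=z\varphi(z/\nu)$ for $\nu,z>0$. Let $A(\lambda,\mu)=\sup_\delta W(\delta)$. Then $A(t\lambda,t\mu)=A(\lambda,\mu)/t$ and $A(\lambda,0)=1/\lambda$.

Suppose $\mu>0$. The function $W$ is positive on $(0,\infty)$, vanishes at $0$ and at infinity, and satisfies
$$W'(\delta)=\frac1{\lambda+\mu\delta}-W(\delta).\tag{1}$$
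At any critical point $W''<0$. So $W$ has exactly one critical point, a nondegenerate maximum, where $W=1/(\lambda+\mu\delta)$. In particular, a pair with $\lambda<1$ and $\mu>0$ is safe if and only if $W\le1$ on $[0,D]$, where
$$D=(1-\lambda)/\mu.$$

**Lemma 2.2** *For $r>0$ we have $\varphi(r)<1/r$ and*
$$\ln(1+1/r)\le\varphi(r)\le\ln(1+1/r)+1/(1+r).$$
*Every safe pair with $\lambda<1$ satisfies $\ln(1/\lambda)\le\mu+1$.*

*Proof:* For $y>0$, the pair $(1-e^{-y},e^{-y}/y)$ has $D=y$. It is safe because $W(\delta)\le(1-e^{-\delta})/\lambda$. For $y>r$ it has $\lambda+\mu r<1$, so $\varphi(r)<1/r$.

For $\lambda<1$, the pair $(\lambda,\ln(1/\lambda))$ is safe, because on $[0,D]$ we have $W\le\int_0^Dds/(\lambda+\mu s)=1$. Taking $\lambda=r/(1+r)$ gives the upper bound.

Conversely, take a safe pair with $\lambda<1$. Integrating (1) over $[0,D]$ gives $\ln(1/\lambda)/\mu\le1+D$, that is, $\ln(1/\lambda)\le\mu+1-\lambda$. Hence
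$$\lambda/r+\mu\ge\lambda(1+1/r)-1+\ln(1/\lambda)\ge\ln(1+1/r).$$
Pairs with $\lambda\ge1$ satisfy this lower bound trivially. ■

The function $\Psi$ is nondecreasing and concave, and vanishes on both axes. Also $\Psi(\nu,z)\le\nu$, and $\Psi(\nu,1)\le2L$ for $\nu\le N$. We will use the following consequence:

$(*)$ For $\nu\le N$, changing $\nu$ or $z$ by $O(1)$ changes $\Psi(\nu,z)$ by $O(L)$. On $z\ge1$, the slope of $\Psi$ in $z$ is at most $2L$.

*Proof of Corollary 1.1 from Theorem 1.1:* The first claim follows from Lemma 2.2. For the second, use $(*)$ to replace $Z$ by $z=\ln(M/\ln N)$, which differs from it by $O(1)$. Now $0\le z\le\ln M\le N$ and $z\ln((\ln M)/z)\le\ln M$. So $\Psi(N,z)=z\ln(N/\ln M)+O(\ln M)$. ■

**Lemma 2.3** *The infimum defining $\varphi(r)$ is attained. An optimal pair satisfies:*

(a) $\lambda<1$, $\mu>0$ *and* $W(D)=1$;

(b) $D\le2+r$;

(c) $r'\varphi(r')\ge\lambda+\mu r'-\lambda(1-r'/r)^2$ *for all* $r'>0$;

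(d) $\lambda\le4r$.

*Proof:* (a) By Lemma 2.2 we need only consider pairs with $\lambda+\mu r<1$. These have $\mu<1/r$ and $e^{-\mu-1}\le\lambda<1$. Safety is preserved under limits, so an optimum exists. It has $\lambda<1$ and therefore $\mu>0$. By scaling it has $A=1$, so the maximum of $W$ is at $D$.

(b) The maximum of $W$ is nondegenerate, so $A$ is smooth near the optimum. With $g(s)=e^{s-D}/(\lambda+\mu s)^2$, its gradient there is $-(\int_0^Dg,\int_0^Dsg)$. The Lagrange condition is $\int sg=r\int g$. Also $\int(\lambda+\mu s)g=W(D)=1$. Therefore
$$\int_0^Dsg=1/\varphi(r)\le1+r.$$
Since $g(s)\ge e^{s-D}$ on $[0,D]$, this integral is at least $D-1$.

(c) By scaling, $\varphi(r)=\inf_{0<\theta\le1}A(\theta r,1-\theta)$. Substituting $s=ru$ gives
$$\varphi(r)=\inf_{0<\theta\le1}\ \sup_{y\ge0}\int_0^y\frac{e^{r(u-y)}}{\theta+(1-\theta)u}\,du.$$
The integrand is the exponential of a convex function of $(r,\theta)$. So the supremum is jointly convex, and $\varphi$ is convex. The function $r'\mapsto\lambda/r'+\mu$ touches $\varphi$ from above at $r$, so $\varphi'(r)=-\lambda/r^2$. Thus
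$$\varphi(r')\ge\varphi(r)-\lambda(r'-r)/r^2.$$
Multiplying by $r'$ gives (c).

(d) The last inequality at $r'=r/2$, with Lemma 2.2, gives $\lambda/(2r)\le\varphi(r/2)-\varphi(r)\le1+\ln2$. ■

### 2.3 The On-line Algorithm

Let $(\lambda,\mu)$ be optimal for $r=Z/N$. The algorithm MA (Moving Accounts) applies Lemma 2.1 to the following strategy.

1. Give each set a weight $w_i=\lambda$. Open $k$ accounts, each with balance $L$ and no holder. The stake on $S_i$ is $w_i/k$ plus any bonus placed on it.
2. For each of the first $\lceil kL\rceil$ elements, place a bonus of $1/k$ on one set containing it.
3. For every element, *serve* the sets containing it, one after another. To serve $S_i$, first check whether it holds an account. If not, give it an account of smallest balance, evicting any holder. Then let the balance $b$ of its account and its weight evolve for one unit of time $x$ according to
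$$\frac{db}{dx}=w_i,\qquad\frac{dw_i}{dx}=\frac{\mu w_i}{b}.$$
4. Stop serving for good at the instant the balances sum to $kL+m$.

**Theorem 2.1** *This strategy is solvent and costs at most $\Psi(N,Z)+L+1$.*

By Lemma 2.1, this proves the first part of Theorem 1.1.

### 2.4 The Analysis

We first bound the cost. During service $dw_i=\mu\,d\ln b$. By concavity of the logarithm,
$$\frac1k\sum_iw_i=\lambda N+\frac\mu k\sum_{\text{accounts}}\ln\frac bL\le\lambda N+\mu\ln\frac{L+M}L=\Psi(N,Z).$$
The bonuses add at most $L+1$.

Next we compare the balances with the sizes of the sets. Let $\beta_i$ be the balance of the account held by $S_i$, or the smallest balance if it holds none. A takeover changes no $\beta_i$, so each $\beta_i$ is nondecreasing.

**Lemma 2.4** *As long as serving has not stopped, after each element every set $S_i$ contains at most $\beta_i$ of the elements seen.*

*Proof:* Put $s=(w_i-\lambda)/\mu$. While $S_i$ is served, $ds=d\ln\beta_i$ and $dx=\beta_i\,ds/(\lambda+\mu s)$. At other times $s$ is constant. Hence $\beta_ie^{-s}$ never decreases.

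Let $\beta$ and $\delta$ be the present values of $\beta_i$ and $s$. At earlier times $\beta_i\le\beta e^{s-\delta}$. The total service time of $S_i$, which is its size, is therefore at most $\beta W(\delta)\le\beta$. ■

We can now prove solvency. During the first $\lceil kL\rceil$ elements the bonuses alone suffice, and they bring in at least $L$. Each service raises a balance by at most the resulting weight. So after those elements, the income is at least the sum of the balances divided by $k$.

If serving has stopped, this sum exceeds $m$. Otherwise take any $k$ sets. Match those that hold accounts to their own accounts, and the others to the remaining accounts. Each $S_i$ is matched to a balance of at least $\beta_i$. By Lemma 2.4, the balances sum to at least opt. This proves Theorem 2.1. ■

### 2.5 Very many sets

We prove $R\le2+\Phi(L^+,M)$, where $L^+=\ln(N(1+M))$. For a list $I$ of prices $h_t\ge0$, define the fractional knapsack value
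$$\kappa(I)=\max\Big\{\sum_{t\in I}y_t:\ 0\le y_t\le1/k,\ \sum_{t\in I}y_th_t\le L^+\Big\}.$$
This value is continuous and nonincreasing in each price. It is also submodular in $I$. Indeed, each zero price contributes $1/k$, and the other prices contribute
$$\int_0^\infty\min\Big(L^+,\sum_{t\in I:\,h_t\le u}h_t/k\Big)\frac{du}{u^2}.$$

The strategy starts with $p_i=1/n$. When element $t$ arrives, let $P$ be the total stake on its sets, and put
$$g(h)=\kappa(h_1,\dots,h_{t-1},h)-\kappa(h_1,\dots,h_{t-1})\in[0,1/k].$$
Let $h_t$ be the least $h\ge0$ with $Pe^h\ge g(h)$, and multiply the stakes on these sets by $e^{h_t}$. Writing $g_t=g(h_t)$, the strategy receives at least $g_t$ and its cost rises by exactly $(1-e^{-h_t})g_t$.

In particular the cost is at most $1+M$. The prices of the elements in any $k$ sets therefore sum to at most $\sum_i\ln(np_i)\le kL^+$, where the sum is over those sets. So the knapsack value of all the prices is at least $\mathrm{opt}/k$. The income is at least that value, and the strategy is solvent.

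To bound the cost, let $U$ be exponential with mean 1 and let $I_U=\{t:h_t>U\}$. By submodularity,
$$\sum_t(1-e^{-h_t})g_t=E\sum_{t\in I_U}g_t\le E\,\kappa(I_U).$$
Put $T=|I_U|/k$. For $u\in[(j-1)/k,j/k)$, the quantity $\ln(1/\Pr[T\le u])$ is the $j$th largest price. The knapsack takes the cheapest prices first, so $\kappa(I_U)=K(T)$ with parameter $L^+$. The cost is thus at most $1+\Phi(L^+,M)$, and Lemma 2.1 gives the claim.

### 2.6 Disjoint sets

We prove the upper bound in Theorem 1.3. Let $\Lambda=\ln M$, which we may assume is large, and
$$Q=\int_0^\Lambda\min(\ln N,s)\,ds=\ln N\ln M-\tfrac12\ln^2N.$$
For $1\le G\le M$ put $\mu(G)=\min(\ln N,\ln(M/G))+4\ln\Lambda$. This is at most $2\Lambda$.

Start with $p_i=1/n$ and $G=1$. Separately from the $p_i$, place a bonus of $1/k$ on the set of each of the first $k$ elements. On an element of $S_i$, run
$$dG/dx=p_i,\qquad dp_i/dx=\mu(G)p_i/G+1/m$$
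for one unit of time, stopping for good when $G=M$. By disjointness the total time is at most $m$. So the cost is at most
$$3+\int_1^M\mu(G)\,dG/G=3+Q+4\Lambda\ln\Lambda\le\Lambda^2.$$

The bonuses ensure solvency for the first $k$ elements, and afterwards the income is at least $G$. This suffices if $G=M$. Otherwise let $\eta=\mu(G)/G$. All earlier rates were at least $\eta$, so a set of size $x$ has stake at least $e^{\eta x}/n$ and at least $(e^{\eta x}-1)/(\eta m)$. For $k$ sets of average size $\bar x$, convexity and the cost bound give
$$e^{\eta\bar x}\le\min(\Lambda^2N,\ 1+\Lambda^2\eta M)\le e^{\mu(G)}.$$
Hence $\bar x\le G$, which proves solvency. Lemma 2.1 applies, since subsequences of disjoint inputs are disjoint.

## 3 The lower bounds

We first reduce to the staking game with $k=1$.

**Lemma 3.1** *A $c$-competitive algorithm for $(n,m,k)$ yields a solvent strategy of cost at most $c$ for $(\lfloor N\rfloor,\lfloor M\rfloor,1)$. The same holds for disjoint sets.*

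*Proof:* Give the algorithm $k$ disjoint copies of the input, presenting the copies of each element together. Let $p_i$ be $c/k$ times the expected number of accepted copies of $S_i$. These stakes are nondecreasing and sum to at most $c$. By the union bound, the income is at least $c/k$ times the expected profit. That profit is at least $k/c$ times the size of the largest set. ■

Taking floors changes $\Psi(N,Z)$ by $O(L)$, by $(*)$, and changes $Q$ by $O(\ln M)$. So from now on $k=1$, and we fix a solvent strategy of cost at most $B$. It is deterministic, so the input may depend on its stakes. A set is *fresh* if none of its elements has appeared.

The adversary for Theorem 1.1 has two stages. The first presents sets one at a time and extracts the exact function $\Psi$, but is wasteful with elements. The second handles the largest scales, where sets must share elements.

### 3.1 One set at a time

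Put $C=8L$.

**Lemma 3.2** *Let $(\lambda,\mu)$ be an optimal pair for some $r$, with $\mu\le2L$. Let $G$ be at least $C$ plus the current income. Using at most $Ge^{D+1}$ elements, all in one fresh set and in no other set, the adversary can force a stake of $\lambda+\mu\delta+\xi$ on that set, for some $0\le\delta\le D+1$ and $\xi\ge0$. Afterwards, $C$ plus the income is at most $Ge^\delta+\xi$.*

*Proof:* Let $q(y)=\lambda+\mu\ln(y/G)$, which has slope at most $1/4$ on $y\ge G$. Put $y_0=G$, and let $y_j>y_{j-1}$ be the unique solution of $y_j=y_{j-1}+q(y_j)$. Write $q_j=q(y_j)$. Then $q_{j-1}\le q_j\le2q_{j-1}$.

Let $J$ be the first index with $y_J\ge Ge^D$. Then $q_{J-1}<1$, so $q_J<2$ and $y_J<Ge^D+2$. Note that
$$\int_G^{Ge^\delta}\frac{dy}{q(y)}=Ge^\delta W(\delta).$$
Safety gives $J\le\int_G^{y_J}dy/q(y)\le y_J\le Ge^{D+1}$. On the other hand, $W(D)=1$ gives
$$y_J-2<\int_G^{Ge^D}\frac{dy}{q(y)}\le\sum_{j=1}^J\frac{q_j}{q_{j-1}}\le J+\log_2\frac2\lambda,$$
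where we used $t\le1+\log_2t$ on $[1,2]$. Since $\ln(1/\lambda)\le2L+1$, we get $y_J<J+C$.

Present elements of the fresh set, and stop at the first $j\ge1$ for which its stake $p$ after the $j$th element is at least $q_j$. If this did not happen by step $J$, the income would be at most $y_J-C<J$, contradicting solvency. Take $\delta=\ln(y_j/G)$ and $\xi=p-q_j$. ■

**Lemma 3.3** *Let $\nu_0\le n$ be a nonnegative integer and $z_0\ge0$, with $\nu_0Ce^{z_0}\le m$. There is an input with at most $\nu_0$ sets and $\nu_0Ce^{z_0}$ elements after which, for some $\xi\ge0$, the income is at most $Ce^{z_0}+\xi$ and the stakes on these sets total at least*
$$\Psi(\nu_0,z_0)-O(L)+\xi/2.$$

*Proof:* Start with $G=C$ and $\nu=\nu_0$, and always let $z=\max(1,\ln(Ce^{z_0}/G))$. While $\nu\ge2$ and $z\ge8$, play a round: apply Lemma 3.2 with a pair optimal for $r=z/\nu$, replace $G$ by $Ge^\delta+\xi$, and decrease $\nu$ by one.

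Lemma 3.2 applies because $\mu\le\varphi(r)\le2L$. By Lemma 2.3(b), $D+1\le3+r\le z-1$. So a round uses at most $Ce^{z_0}$ elements and ends with $G\le Ce^{z_0}+\xi$.

Lemma 2.3(c) with $r'=(z-\delta)/(\nu-1)$ gives
$$\Psi(\nu-1,z-\delta)\ge\Psi(\nu,z)-\lambda-\mu\delta-\frac{\lambda(\delta/r-1)^2}{\nu-1}.$$
By Lemma 2.3(d), $\lambda\delta/r\le\lambda(3+r)/r\le13$. The last term is therefore at most $2/\nu+26\delta/z$.

The new value $z'$ of $z$ lies between $\max(1,z-\delta-\xi/C)$ and $z-\delta$. By $(*)$, passing from $z-\delta$ to $z'$ lowers $\Psi$ by at most $\xi/4$. So the stake forced in the round is at least
$$\Psi(\nu,z)-\Psi(\nu-1,z')+\xi/2-2/\nu-26\delta/z.$$

Now sum over the rounds. The terms $2/\nu$ total $O(L)$. In rounds with $z\ge\nu$ we have $\delta/z\le4/\nu$. In the other rounds, the intervals $(z-\delta,z]$ are disjoint and lie in $[1,n]$, so their terms $\delta/z$ total at most $\ln n$. At the end $\nu\le1$ or $z<8$, so $\Psi(\nu,z)=O(L)$. Take $\xi$ from the last round, or $\xi=0$ if there was none. ■

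### 3.2 Many sets at a time

**Lemma 3.4** *Let $v_1>\dots>v_{J+1}\ge2$, let $\varepsilon_i=1-v_{i+1}/v_i$, and let $c_1,\dots,c_J\ge1$. Suppose that $\sum_ic_i$ fresh sets and $\sum_iv_{i+1}\ln(c_i/\varepsilon_i)$ elements are still available. If the income so far is $X$ and the stakes on the used sets total $B-B'$, then*
$$B'\ge\sum_{i=1}^J\varepsilon_i\Big(1-\frac1{v_{i+1}}\Big)\ln\frac{c_i}{2\varepsilon_i}-\frac{X+2}{v_{J+1}}.$$
*If every $c_i=1$, the sets used in the proof are disjoint.*

*Proof:* We continue the input at random, in phases $i=J,J-1,\dots,1$. In phase $i$ write $V=v_{i+1}$, $\sigma=1-1/V$, $\varepsilon=\varepsilon_i$, and
$$h=\lfloor(V-1)\max(0,\ln(c_i/2))\rfloor,\qquad h'=\lfloor(V-1)\ln(1/\varepsilon)\rfloor.$$
Since $\ln(1/\sigma)\le1/(V-1)$, we have $\sigma^{h'}\ge\varepsilon$. If $h\ge1$, we also have $2\sigma^{-h}\le c_i$. A phase has two parts.

- *The race.* Elements numbered $h,h-1,\dots,1$ arrive, and element $j$ lies in $a_j=\lfloor2\sigma^{-j}\rfloor$ sets. The first family is fresh, and each later family is a uniformly random subfamily of the one before. A uniformly random member of the last family is the *finalist*. If $h=0$, the finalist is a fresh set.
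- *The final.* Up to $h'$ elements arrive that lie in the finalist alone. After each, the phase is abandoned with probability $1-\sigma$. If it survives all $h'$ tosses, the entire input is *terminated* with probability $\varepsilon\sigma^{-h'}$.

Unless the input is terminated, the next phase begins. The bounds on sets and elements are respected, since $h+h'\le V\ln(c_i/\varepsilon)$.

Once reached, phase $i$ terminates the input with probability $\varepsilon_i$. So it is reached with probability $v_{J+1}/v_{i+1}$. If it terminates the input, its finalist has $h+h'\ge(V-1)\ln(c_i/(2\varepsilon_i))-2$ elements. Hence
$$E\,\mathrm{opt}\ge v_{J+1}\sum_i\varepsilon_i(1-1/v_{i+1})\ln\frac{c_i}{2\varepsilon_i}-2.\tag{2}$$

Let $Y=v_1$ if no phase terminates the input, and $Y=0$ otherwise. Then $EY=v_{J+1}$. Let $Y_t$ be the conditional expectation of $Y$ given the history at the arrival of element $t$. In phase $i$, this is $v_i$ times the conditional probability that the phase does not terminate the input.

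We claim that a set containing element $t$ has at most $Y_t$ remaining elements in conditional expectation, counting element $t$. At element $j$ of the race, this expectation is at most
$$\frac{a_j+\dots+a_1+V}{a_j}\le\frac{V(2\sigma^{-j}-1)}{a_j}\le V=Y_t.$$
In the final, with $u$ tosses left, it is $V(1-\sigma^u)$. This is at most $Y_t$, because termination has conditional probability at most $\sigma^u$.

The elements of each set are consecutive. Treat a stake placed before a set's first element as placed at that element, and ignore stakes placed after its last element. Let $\Delta_t$ be the amount then placed at element $t$. The expected further income is at most
$$E\sum_t\Delta_tY_t=E\Big[Y\sum_t\Delta_t\Big]\le v_{J+1}B'.$$
Solvency gives $X+v_{J+1}B'\ge E\,\mathrm{opt}$, and (2) finishes the proof. ■

To evaluate this bound we use $d_i=\ln(v_i/v_{i+1})$ and
$$d_i-d_i^2/2\le\varepsilon_i\le d_i,\qquad\sum_i\frac{\varepsilon_i}{v_{i+1}}=\frac1{v_{J+1}}-\frac1{v_1}\le\frac12.\tag{3}$$

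### 3.3 The lower bound of Theorem 1.1

We may assume $Z\ge6$, since otherwise $\Psi(n,Z)=O(L)$. Put
$$Z'=Z-5,\qquad\rho=n/Z',\qquad z_1=\min(Z',\ln n),\qquad z_0=Z'-z_1.$$
Then $Le^{Z'}\le m/16$, $\ln\rho\le L$ and $z_1\le L$. By $(*)$, it suffices to show $B\ge Z'\varphi(1/\rho)-O(L)$.

Apply Lemma 3.3 with $\nu_0=\lfloor\rho z_0\rfloor$. If $z_0=0$, it uses no elements. Otherwise it uses at most $nCe^{z_0}=8Le^{Z'}\le m/2$. It forces stakes of at least
$$z_0\varphi(1/\rho)-O(L)+\xi/2,\tag{4}$$
and leaves an income $X\le Ce^{z_0}+\xi$. If $\rho<4$, then $z_1\varphi(1/\rho)=O(L)$ and we are done.

For $\rho\ge4$, apply Lemma 3.4 with
$$v_i=2e^{Z'}e^{-4(i-1)/\rho}/i^2,\qquad c_i=\rho\varepsilon_i,$$
where $J+1$ is the last index with $v_{J+1}\ge2e^{z_0}$. Here $4/\rho\le d_i\le4/\rho+2/i\le3$. Consequently
$$c_i\ge2,\qquad z_1-3\le\sum_{i\le J}d_i\le z_1,\qquad J\le\rho z_1/4.$$
We need $\sum_ic_i\le\rho z_1\le n-\nu_0$ sets and $\ln\rho\sum_iv_{i+1}\le2Le^{Z'}\le m/2$ elements. Both are available.

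By (3),
$$\sum_i\varepsilon_i(1-1/v_{i+1})\ge z_1-4z_1/\rho-11.$$
Each logarithm in Lemma 3.4 equals $\ln(\rho/2)$, and $(X+2)/v_{J+1}\le4L+1+\xi/2$. Using Lemma 2.2 in the second step, we obtain
$$B'\ge z_1\ln\rho-O(L)-\xi/2\ge z_1\varphi(1/\rho)-O(L)-\xi/2.$$
Adding (4) completes the proof of Theorem 1.1. ■

### 3.4 Very many sets

Let $a=\lfloor n/m\rfloor$ and $L^-=\ln(a/m)$, which is positive in the range of Theorem 1.2. We show $B\ge\Phi(L^-,m)-3$.

Fix a random variable $T\in[0,m]$ and put $f_t=\Pr[T\ge t]$. Independently of $T$, generate a sequence of $m$ elements as follows. Just before element $t$, $a$ fresh sets become live. The element lies in all live sets. Each live set then dies independently with probability $f_t$. The input consists of the first $\lfloor T\rfloor$ elements.

Run the strategy on the whole sequence, counting only the income up to time $T$. Treat stakes placed before a set becomes live as placed at that moment. A unit staked on a live set at time $t$ returns in expectation
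$$\sum_{\tau\ge t}f_\tau\prod_{t\le s<\tau}(1-f_s)\le1.$$
So the expected income is at most $B$.

Now condition on $T$, and define $K$ with parameter $L^-$. The interval $[T-K(T),T]$ contains at least $K(T)-2$ consecutive intervals $[t-1,t]$ with integer $t$. For $u<t$ we have $1-f_t\ge\Pr[T\le u]$. So a set that becomes live at the first such $t$ contains all these elements with probability at least $e^{-L^-}=m/a$. One of the $a$ sets does so, except with probability at most $e^{-m}$. Thus $E\,\mathrm{opt}\ge E\,K(T)-3$, and solvency gives the claim.

Return to general $k$. By Lemma 3.1 and Section 2.5,
$$\Phi(L^-,\lfloor M\rfloor)-3\le R\le\Phi(L^+,M)+2,$$
where $L^-$ is computed from $\lfloor N\rfloor$ and $\lfloor M\rfloor$. Under the hypotheses of Theorem 1.2, $L^\pm=(1+o(1))L$.

The function $\Phi$ is nondecreasing in both arguments, and rescaling $T$ gives $\Phi(cL,cM)=c\Phi(L,M)$. Also $\Phi(1,1)\ge1-1/e$, as is seen by taking $T=0$ with probability $1/e$ and $T=1$ otherwise. Hence $\Phi(L,M)\to\infty$, and both bounds are $(1+o(1))\Phi(L,M)$. This proves Theorem 1.2. ■

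### 3.5 Disjoint sets

Let $\Lambda=\ln m$ be large, and put $\rho=n/\Lambda$. If $\rho<1$, then $Q\le\Lambda\ln\Lambda$ and there is nothing to prove. Otherwise apply Lemma 3.4 at the start of the input, with
$$c_i=1,\qquad v_i=m\Lambda^{-3}e^{-(i-1)/\rho}/i,$$
where $J+1$ is the last index with $v_{J+1}\ge2$. Then $J\le\rho\Lambda=n$. Also $\varepsilon_i\ge1/(i+1)\ge1/m$, so at most $\Lambda\sum_iv_{i+1}\le m$ elements are needed.

Put $s_i=\ln(v_1/v_i)$ and $y_i=\min(s_{i+1},\ln\rho)$. Since $d_i\le1/\rho+1/i\le2$, we have
$$s_{J+1}=\Lambda-O(\ln\Lambda),\qquad\tfrac12\sum_id_i^2\le\Lambda/\rho+2,\qquad1/\varepsilon_i\ge\tfrac12\min(i,\rho).$$
For $i\le\rho$ we have $s_{i+1}\le\ln(2i)+1$. It follows that $\ln(1/(2\varepsilon_i))\ge y_i-4$ for all $i$. Lemma 3.4 and (3) now give
$$B\ge\sum_id_iy_i-O(\Lambda)\ge\int_0^{s_{J+1}}\min(s,\ln\rho)\,ds-O(\Lambda)\ge Q-O(\Lambda\ln\Lambda).$$
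With Lemma 3.1 and Section 2.6, this proves Theorem 1.3. ■

## References

[AAABN09] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2), 2009.

[AAF] B. Awerbuch, Y. Azar, and A. Fiat. Competitive algorithms for on-line set cover or how to beat Murphy's law. Manuscript.

[AAFL96] B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton. Making commitments in the face of uncertainty: how to pick a winner almost every time. In *Proc. 28th ACM STOC*, 1996.

[ACG02] P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 64(1), 2002.

[BNRS12] N. Buchbinder, J. Naor, R. Ravi, and M. Singh. Approximation algorithms for online weighted rank function maximization under matroid constraints. In *Proc. ICALP*, 2012. arXiv:1205.1477.

[EFKT92] R. El-Yaniv, A. Fiat, R. Karp, and G. Turpin. Competitive analysis of financial games. In *Proc. 33rd IEEE FOCS*, 1992.

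[KMPS25] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Integral online algorithms for set cover and load balancing with convex objectives. arXiv:2508.18383, 2025.

[MAE05] A. Metwally, D. Agrawal, and A. El Abbadi. Efficient computation of frequent and top-$k$ elements in data streams. In *Proc. ICDT*, 2005.

[SG08] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *Proc. NIPS*, 2008.
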